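# Adversarial Training can Square the Sample Complexity of Stability Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the claim that incremental stability makes adversarial robustness statistically almost free, we prove lower bounds for learning quadratic Lyapunov certificates of contracting systems in $\mathbb R^p$. At a fixed margin, every solution of the nominal feasibility program generalizes from $\tilde O(p)$ initial conditions. We construct systems on which the robust program is feasible and *every* solution fails on half of all initial conditions until the sample size is of order $p^2$. This order is tight, and the gap opens once the margin falls below a constant multiple of the adversary's budget. The construction disproves the additive Rademacher complexity bound of Zhang, Tu, Boffi, Slotine and Matni, and shows that a corrected bound is nearly sharp. Our main tool is an exact embedding of convex constraints into the perturbation tubes of a contracting system. We further show that any learner that observes individual trajectories instead of whole tubes can need exponentially many of them.

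## 1 Introduction

A stability certificate learned in simulation is useful only if it survives the errors of the simulator. Zhang et al. [1] address this by letting an adversary perturb the dynamics, and requiring the Lyapunov decrease condition to hold with a margin on the entire tube of perturbed trajectories from each sampled initial condition. Their main theorem asserts that, under incremental stability, this raises the Rademacher complexity by only $O(1/\sqrt n)$, with an explicit constant that does not involve the size of the certificate class. They conclude that robust and nominal certification have the same statistical cost up to constants. They ask what happens under weaker notions of stability, and whether their rollout-based training algorithm admits approximation guarantees.

We show that the equivalence already fails for quadratic certificates, Euclidean contraction, and an arbitrarily weak adversary. Fix a budget $\varepsilon$ and a margin $\tau$, and let the state dimension $p$ grow. The worst-case amount of data needed for a small constant error is as follows.

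| | $\tau\ge72\varepsilon$ | $\tau\le10^{-6}\varepsilon$ |
|---|---|---|
| Nominal program (trajectories) | $\tilde O(p)$ | $\tilde O(p)$ |
| Robust program (tubes) | $\tilde O(p)$ | $\Theta(p^2)$ |
| Robust certification by any learner (rollouts) | $\tilde O(p)$ | $e^{\Omega(p)}$ |

In the left column, nominal training already produces a robust certificate. In the right column, the $p^2$ lower bound (Theorem 4) holds for all solutions at once, so neither maximizing the margin nor minimizing a regularizer over the feasible set avoids it. The same construction shows that the additive term in [1] must grow like the square root of the number of parameters (Theorem 5). The last row (Theorem 6) rules out a polynomial guarantee at the full budget for rollout-based training. We have not optimized numerical constants.

### 1.1 Related Work

**Learning stability certificates.** Boffi et al. [2] prove $\tilde O(k/n)$ generalization bounds for nominal certificates with $k$ parameters, and ask for lower bounds. Koochakzadeh and Makin [3] prove minimax lower bounds for Lyapunov-based control from expert demonstrations. There the obstruction is that passive data may not cover the states visited by a new controller. In Theorem 4 the learner may know the dynamics exactly, and in Theorem 6 it explores actively. We know of no earlier dimension-dependent separation between the nominal and robust programs for quadratic certificates.

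**Adversarial robustness.** For static classification, Yin et al. [4] show that $\ell_\infty$ attacks add a dimension-dependent term to the Rademacher complexity. Bhattacharjee et al. [5] separate robust from standard linear classification on separated data. Robust empirical risk minimization can fail for VC classes [6], although aggregating its outputs succeeds [7, 8]. Our adversary is Euclidean, and the additional complexity comes from how it interacts with the vector field.

**Convex learning and scenario programs.** The rate $k/n$ is tight for convex scenario programs without a margin [10]. A margin removes the dependence on $k$ when each constraint has few components [11]. In stochastic convex optimization, empirical minimizers can overfit [12]. Feldman [13] uses error-correcting codes to make some minimizer overfit in linear dimension, and Burla and Livni [14] make every minimizer do so.

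We borrow two ideas from [13, 14]: indexing codewords by samples, and using a convex link to force the codeword from a record of the sample. Those works design the loss freely. Here it is dictated by the Lyapunov inequality, the constraints are hard, and the margin is fixed before sampling. Moreover, order $p^2$ samples must be stored in a matrix of bounded condition number.

## 2 Problem Framework

We specialize the setting of [1]. Norms are Euclidean or spectral unless marked otherwise, and $c,C>0$ denote universal constants.

### 2.1 Nominal Stability Certificates

Consider systems $\dot x=f(x)$ and certificates $V_P(x)=\frac12x^\top Px$ from the classes
$$\mathcal F_p=\{f(x)=-x+g(x):\ g(0)=0,\ \operatorname{Lip}(g)\le\tfrac12\},\qquad \mathcal P=\{P=P^\top:\ I\preceq P\preceq3I\}.$$
If $\dot x=f(x)$ and $\dot y=f(y)+u$, then
$$\|x_t-y_t\|\le e^{-t/2}\|x_0-y_0\|+\int_0^te^{-(t-s)/2}\|u_s\|\,ds.\tag{1}$$
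In the terminology of [1], every $f\in\mathcal F_p$ is $(1,\frac12,1)$-E-$\delta$ISS.

Initial conditions $\xi_1,\dots,\xi_n$ are drawn i.i.d. from a distribution $\mathcal D$ on a compact subset $\mathcal X$ of $\mathbb B=\{\|x\|\le2\}$. The time interval $\mathcal T$ is $[0,\infty)$ or $[0,T]$ with $T\ge1$, and $\varphi_t$ is the flow. We certify practical stability with rate $\eta=2$ and offset $\nu\in[0,1]$, that is, $\dot V_P\le-2V_P+\nu$. The violation function is then
$$h_\nu(\xi,P)=\sup_{t\in\mathcal T}\langle P\varphi_t(\xi),g(\varphi_t(\xi))\rangle-\nu .$$
The nominal program with margin $\tau$ is
$$\text{Find}_{P\in\mathcal P}\ \text{ s.t. }\ h_\nu(\xi_l,P)\le-\tau,\quad l=1,\dots,n,\tag{2}$$
and its error is $\operatorname{err}_{\rm nom}(P)=\mathbb P_{\xi\sim\mathcal D}[h_\nu(\xi,P)>0]$.

### 2.2 Adversarially Robust Stability Certificates

Fix $\varepsilon_u,\varepsilon_x\ge0$ with $\varepsilon:=\varepsilon_u+\varepsilon_x\in(0,10^{-5}]$, and put $b(x)=\varepsilon_u+\varepsilon_x\|x\|$. The tube $\Delta(\xi)$ consists of the solutions of
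$$\dot x_t=f(x_t)+\delta_t,\qquad x_0=\xi,\qquad\|\delta_t\|\le b(x_t).$$
This covers the norm-bounded, Lipschitz and combined adversaries of [1]. There the $\varepsilon_x$ part of the disturbance must be a function of the state. Our results hold with or without this restriction, because the disturbances we construct are state feedbacks.

The robust violation function and program are
$$\tilde h_\nu(\xi,P)=\sup_{x\in\Delta(\xi)}\sup_{t\in\mathcal T}\langle Px_t,g(x_t)+\delta_t\rangle-\nu,$$
$$\text{Find}_{P\in\mathcal P}\ \text{ s.t. }\ \tilde h_\nu(\xi_l,P)\le-\tau,\quad l=1,\dots,n,\tag{3}$$
and $\operatorname{err}_{\rm rob}(P)=\mathbb P_{\xi\sim\mathcal D}[\tilde h_\nu(\xi,P)>0]$. Let $\mathcal H$ and $\tilde{\mathcal H}$ be the classes $\{h_\nu(\cdot,P)\}$ and $\{\tilde h_\nu(\cdot,P)\}$. With independent uniform signs $\sigma_l$, define
$$\mathcal R_n(\mathcal G)=\sup_{\xi_1,\dots,\xi_n\in\mathcal X}\mathbb E\sup_{G\in\mathcal G}\frac1n\Big|\sum_{l=1}^n\sigma_lG(\xi_l)\Big|.$$

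All tubes stay in $\mathbb B$. On $\mathbb B$ we have $\|\nabla V_P\|\le6$, and $x\mapsto\langle\nabla V_P(x),f(x)\rangle$ is $18$-Lipschitz. The hypotheses of [1] therefore hold with constants independent of $p$.

## 3 Sample Complexity of the Robust Feasibility Program

### 3.1 Simple Upper Bounds

We first record what standard arguments give. All proofs are in the appendices.

**Proposition 1 (Baseline rates).** *Let $f\in\mathcal F_p$, $n\ge2$, $\tau,\alpha\in(0,1)$, and*
$$E_n=\frac Cn\Big(\frac p{\tau^2}\log\frac{np}\tau+\log\frac1\alpha\Big).$$
*Then $\mathcal R_n(\mathcal H)\le C\sqrt{p\log^3(np)/n}$, and each of the following holds with probability at least $1-\alpha$.*

*(a) Every solution of (2) has $\operatorname{err}_{\rm nom}\le E_n$.*

*(b) Every solution of (3) has $\operatorname{err}_{\rm rob}\le\big(p^2\log(13/\tau)+\log(1/\alpha)\big)/n$.*

*(c) If $\tau\ge72\varepsilon$, every solution of (2), and hence of (3), has $\operatorname{err}_{\rm rob}\le E_n$.*

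*(d) If (3) is feasible, a perceptron with access to the sampled tubes returns a certificate with training margin $\tau/2$ and $\operatorname{err}_{\rm rob}\le E_n$.*

Although $\mathcal P$ has order $p^2$ parameters, the nominal program needs only $\tilde O(p)$ samples. Part (d) adapts the robust perceptron argument of [9]. It shows that a lower bound of order $p^2$ cannot extend to learners that both see whole tubes and give up half of the margin.

### 3.2 Embedding Convex Constraints in Perturbation Tubes

To control every solution of (3), we need systems whose robust violation function is known exactly. Put
$$H=10^{-3},\qquad r_0=\varepsilon/4.$$
Take finitely many unit vectors $\omega_a$, called *hubs*, with $\langle\omega_a,\omega_{a'}\rangle\le\frac12$ for $a\ne a'$. For each hub choose:

- a direction $d_a=\omega_a+q_a$, where $q_a\perp\omega_a$ and $\|q_a\|\le1$;
- a nonempty set $Z_a$ of *sites* in the closed ball $B(\omega_a,r_0)$;
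- heights $H_a:Z_a\to[H/2,2H]$.

Define
$$\psi_a(x)=\sup_{z\in Z_a}\Big(H_a(z)-\tfrac13\|x-z\|\Big)_+,\qquad g=\sum_a\psi_ad_a,\qquad\xi^a=\varphi_{-1/2}(\omega_a).\tag{4}$$

**Lemma 2 (Exact violation function).** *The system (4) belongs to $\mathcal F_p$, each $\xi^a$ lies in $\mathbb B$, and for all $P\in\mathcal P$,*
$$\tilde h_\nu(\xi^a,P)+\nu=\sup_{z\in Z_a}\Big\{H_a(z)\langle Pz,d_a\rangle+b(z)\|Pz\|\Big\}.$$

The nominal trajectory meets the ball around a hub in a single curve, while the adversary reaches all of it. We can therefore write the support function of any convex set into the heights.

Write $\mathbb R^p=U\oplus E$ orthogonally, where $U$ has orthonormal basis $u_1,\dots,u_{2m+1}$. Set
$$\nu=H+\varepsilon+\tau,\qquad\Gamma(\xi,P)=\tilde h_\nu(\xi,P)+\tau .$$
The constraints in (3) read $\Gamma(\xi_l,P)\le0$.

**Lemma 3 (Tubes realize arbitrary convex constraints).** *Let $(q_a,K_a)$ be at most $m^2+1$ pairs, where $q_a\in E$ is a unit vector and $K_a\subset E\cap B(0,3)$ is nonempty, compact and convex. There are $f\in\mathcal F_p$, initial conditions $\xi^a\in\mathbb B$, and "anchors" $\bar\xi^1,\dots,\bar\xi^{2m+1}\in\mathbb B$ with the following properties.*

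*(i) For all $P\in\mathcal P$, $\ \Gamma(\bar\xi^k,P)=H\langle u_k,(P-I)u_k\rangle+\varepsilon(\|Pu_k\|-1)$.*

*(ii) If $P=I_U\oplus Q\in\mathcal P$ and $D=\operatorname{dist}(Qq_a,K_a)$, then*
$$c\,\varepsilon D^2\le\Gamma(\xi^a,P)\le\tfrac12H\varepsilon D .$$
*If moreover $D\ge\frac1{20}$, then $\Gamma(\xi^a,P)\ge6\cdot10^{-6}\varepsilon$.*

Thus the anchor constraints hold exactly when $P=I_U\oplus Q$, and the constraint at $\xi^a$ then holds exactly when $Qq_a\in K_a$.

### 3.3 Every Robust Solution can Overfit

**Theorem 4 (Quadratic lower bound).** *Let $p\ge C$, $n\ge Cp\log p$, $0<\tau\le10^{-6}\varepsilon$ and $\nu=H+\varepsilon+\tau$. There are $f\in\mathcal F_p$ and a distribution $\mathcal D$ on a finite set $\mathcal X\subset\mathbb B$ such that:*

1. *Some $P^\star\in\mathcal P$ satisfies $\tilde h_\nu(\xi,P^\star)\le-\tau+\varepsilon/\sqrt p$ for all $\xi\in\mathcal X$.*
2. *With probability at least $0.99$, program (3) is feasible and every solution $P$ satisfies*
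$$\operatorname{err}_{\rm rob}(P)\ge\min\Big\{\frac12,\ \frac{c\,p^2}n\Big\}.$$
*The same bound holds for every $P\in\mathcal P$ that meets the constraints to within $c\,\varepsilon^2p^{-9}$.*

For fixed $\varepsilon$ and $\tau$, this matches Proposition 1(b) in both $p$ and $n$, with no logarithmic gap. On the same sample the nominal program is feasible, because $h_\nu\le\tilde h_\nu$, and its error is $\tilde O(p/n)$. The class even contains a robust certificate for all of $\mathcal X$ with margin $(1-o(1))\tau$.

The proof splits order $p^2$ initial conditions into order $p$ groups, one for each of a set of columns of $P$. The sampled constraints force each column to be a mixture of codewords indexed by supersets of that group's sample. One further constraint bounds the total size of these sets. The number of distinct samples fluctuates by much less than the number of columns, so most columns must be close to the codeword of the sample itself. That codeword violates every unsampled constraint in its group.

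### 3.4 The Additive Rademacher Complexity Bound

**Theorem 5 (The additive term grows with the number of parameters).**

*(a) For $p\ge C$ there are $f\in\mathcal F_p$ and a finite $\mathcal X\subset\mathbb B$ such that, for all $n$ and $\nu$,*
$$\mathcal R_n(\tilde{\mathcal H})\ge c\,\varepsilon\min\{1,p/\sqrt n\}.$$

*(b) Consider any system and any certificate class parametrized by a ball of radius $B$ in a $k$-dimensional normed space. If $h_\nu$ and $\tilde h_\nu$ are $L$-Lipschitz in the parameter and $|\tilde h_\nu-h_\nu|\le\Delta_0$, then*
$$\mathcal R_n(\tilde{\mathcal H})\le\mathcal R_n(\mathcal H)+C\Delta_0\sqrt{k\log(e+LB/\Delta_0)/n}.$$
*For $\mathcal F_p$ and $\mathcal P$, the last term is at most $C\varepsilon p\sqrt{\log(1/\varepsilon)/n}$.*

Applied to our setting, the theorem in [1, Section 3.2] would give $\mathcal R_n(\tilde{\mathcal H})\le\mathcal R_n(\mathcal H)+C/\sqrt n$. Take $n=p^2$ and let $p\to\infty$. The right side tends to zero by Proposition 1, while the left side stays above $c\varepsilon$. That theorem is therefore false for each of its three adversaries. The same example shows that the replacement (b) is sharp up to $\sqrt{\log(1/\varepsilon)}$.

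The faulty step is the use of [16, Theorem 12(5)]. That result concerns adding one fixed function to a class, whereas $\tilde h_\nu-h_\nu$ varies with the certificate. The $O(\sqrt{k/n})$ bound for parametric classes in [1] remains valid, and part (a) shows that contraction does not improve it.

## 4 Learning Robust Certificates from Rollouts

Program (3) presupposes access to entire tubes. The training algorithm in [1] instead simulates a few greedily perturbed trajectories from each initial condition.

We allow a much stronger learner. It knows $\mathcal D$ and may randomize. In each *rollout* it picks a starting point in $\mathbb B$ and any admissible causal disturbance, and observes the trajectory and the values of $f$ along it. These choices may depend on all earlier observations. After $N$ rollouts it returns some $P\in\mathcal P$.

**Theorem 6 (Exponentially many rollouts are necessary).** *Let $p\ge3$, $0<\tau\le10^{-6}\varepsilon$ and $\nu=H+\varepsilon+19\tau$. There are a two-point set $\mathcal X$, with uniform distribution $\mathcal D$, and a family $\mathcal F'\subset\mathcal F_p$ such that:*

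1. *For each $f\in\mathcal F'$, some $P\in\mathcal P$ has $\tilde h_\nu(\cdot,P)\le-\tau$ on $\mathcal X$.*
2. *For each $f\in\mathcal F'$, $h_\nu(\cdot,I)\le-\tau$ on $\mathcal X$.*
3. *For every learner with $N\le(4\cdot10^{-6}\varepsilon/\tau)^{p-1}$, there is an $f\in\mathcal F'$ on which its output has $\operatorname{err}_{\rm rob}\ge\frac12$ with probability at least $\frac15$.*

On this family nominal certification needs no data, two tubes suffice for robust certification, and $4^{p-1}$ rollouts do not. The proof uses the hidden-bump method of information-based complexity [15]. Lemma 2 lets us place the bump so that every system remains certifiable, while any fixed certificate fails on a quarter of them.

## 5 Conclusion

Contraction keeps the robust violation function uniformly close to the nominal one, but the difference can encode arbitrary convex constraints. For quadratic certificates, this raises the sample complexity of the feasibility program from $\tilde O(p)$ to $\Theta(p^2)$, and makes the rollout complexity exponential. Both effects appear when the margin drops below the scale of the perturbation budget. Our vector fields are specially constructed and only Lipschitz. It remains open whether structured dynamics, such as low-degree polynomial systems, exhibit the same separations.

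## A Proofs for Section 3

### A.1 Proof of Proposition 1

On $\mathbb B$ we have $\|g\|\le1$ and $b\le2\varepsilon$, and $x\mapsto\langle Px,g(x)\rangle$ is $6$-Lipschitz. By (1), perturbed trajectories stay within $4\varepsilon$ of the nominal one. Hence
$$0\le\tilde h_\nu-h_\nu\le36\varepsilon,\qquad|\tilde h_\nu(\xi,P)-\tilde h_\nu(\xi,P')|\le3\|P-P'\|.\tag{5}$$

Let $\mathcal N(\mathcal G,s,n)$ be the largest $\ell_\infty$ covering number of $\mathcal G$ at scale $s$ on $n$ points. We use two published facts.

- [17, Theorem 4] For linear functions with weights of Euclidean norm at most $A$, on inputs of norm at most $A'$,
$$\log_2\mathcal N(\mathcal G,s,n)\le36(AA'/s)^2\log_2\big(2\lceil4AA'/s+2\rceil n+1\big).$$
- [18, Theorem 4.9] With probability at least $1-\alpha$, every $G\in\mathcal G$ with $G(\xi_l)\le-\tau$ for all $l$ satisfies
$$\mathbb P[G>0]\le\frac Cn\big(\log\mathcal N(\mathcal G,\tau/4,2n)+\log(2/\alpha)\big).$$

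*Nominal complexity and parts (a), (c).* A nominal trajectory has speed at most $3e^{-t/2}$, and so has length at most $6$. For $s\le1$, the supremum defining $h_\nu$ is thus within $s/2$ of a maximum over at most $73/s$ points that do not depend on $P$. At each point the value is the Frobenius product $\langle P,g(x)x^\top\rangle$, where $\|P\|_F\le3\sqrt p$ and $\|g(x)x^\top\|_F\le2$. The first fact gives
$$\log\mathcal N(\mathcal H,s,n)\le Cps^{-2}\log(np/s).$$
Dudley's entropy integral, truncated at $1/n$, bounds $\mathcal R_n(\mathcal H)$. The second fact gives (a). For (c), apply it to $h_\nu+\tau/2$ with margin $\tau/2$, and use (5).

*Part (b).* The set $\mathcal P$ is a unit ball in the spectral norm, so it has a $\tau/6$-net of size at most $(13/\tau)^{p^2}$. Let $P$ solve (3), and let $P'$ be a nearest net point. By (5), $\tilde h_\nu(\cdot,P')\le-\tau/2$ on the sample, while $\tilde h_\nu(\xi,P')>-\tau/2$ wherever $P$ fails. A set of probability $\beta$ is missed by the sample with probability at most $e^{-n\beta}$. A union bound over the net finishes the proof.

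*Part (d).* Let $P^\circ$ solve (3), and start at $P=2I$. While some $\tilde h_\nu(\xi_l,P)>-\tau/2$, choose a witnessing pair $(x,\delta)$ by a fixed rule depending on $(\xi_l,P)$. Let $A$ be the symmetric part of $(g(x)+\delta)x^\top$, and replace $P$ by the Frobenius projection of $P-\tau A/18$ onto $\mathcal P$.

Since $\|A\|_F\le3$ and $\langle P-P^\circ,A\rangle\ge\tau/2$, each step lowers $\|P-P^\circ\|_F^2$ by at least $\tau^2/36$. There are therefore at most $k=\lfloor36p/\tau^2\rfloor$ steps. The output is determined by a list of at most $k$ sample points and certifies all the others. A union bound over lists shows that its error exceeds $\beta$ with probability at most $(n+1)^ke^{-(n-k)\beta}$. This proves (d) if $k\le n/2$. Otherwise $E_n\ge1$. ∎

### A.2 Proof of Lemma 2

*The vector field.* Each $\psi_a$ is $\frac13$-Lipschitz and vanishes outside $B(\omega_a,0.01)$, because $6H+r_0<0.01$. The hubs are at least $1$ apart. So $g$ agrees locally with a single term, is $\frac{\sqrt2}3$-Lipschitz, and vanishes at $0$. Also $\|g\|\le3H$.

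By variation of constants, $\|\xi^a-e^{1/2}\omega_a\|\le3H(e^{1/2}-1)\le2H$, so $\xi^a\in\mathbb B$. Every $x\in\Delta(\xi^a)$ satisfies
$$\|x_t-e^{1/2-t}\omega_a\|\le5H+2\varepsilon<0.01 .$$
The other hubs are at distance at least $\sqrt3/2$ from the ray through $\omega_a$. Hence $g=\psi_ad_a$ on the whole tube.

For $x\in B(\omega_a,0.01)$, the bound $\|P-2I\|\le1$ gives
$$\langle Px,d_a\rangle\ge2-\sqrt2-0.03\sqrt2\ge\tfrac12.\tag{6}$$
On $\mathbb B$, the function $F(x)=b(x)\|Px\|$ is at most $12\varepsilon$ and is $12\varepsilon$-Lipschitz.

*Upper bound.* At a point $x$ of the tube,
$$\langle Px,g(x)+\delta\rangle\le\psi_a(x)\langle Px,d_a\rangle+F(x).$$
If $\psi_a(x)=0$, this is at most $12\varepsilon\le H/4$, which by (6) is at most the value at any site. If $\psi_a(x)>0$, then (6) holds at $x$. For any site $z$, with $s=\|x-z\|$,
$$\big(H_a(z)-\tfrac s3\big)\langle Px,d_a\rangle+F(x)\le H_a(z)\langle Pz,d_a\rangle+F(z)+s\big(6\sqrt2H+12\varepsilon-\tfrac16\big).$$
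The last bracket is negative. Taking the supremum over $z$ proves the upper bound.

*Lower bound.* Fix a site $z$, and put $x_t=\varphi_t(\xi^a)+2t(z-\omega_a)$ for $t\le\frac12$. Since $f$ is $\frac32$-Lipschitz, this path requires a disturbance of norm at most $2r_0+\frac32r_0=\frac78\varepsilon$. The norm of the nominal state decreases to $1$ on this interval, so $b(x_t)\ge(1-r_0)\varepsilon$. The path is therefore admissible, and it ends at $z$.

Continue briefly with $\delta=b(x)Px/\|Px\|$, and then with $\delta=0$. Letting $t\downarrow\frac12$ and using (6),
$$\tilde h_\nu(\xi^a,P)+\nu\ge\psi_a(z)\langle Pz,d_a\rangle+F(z)\ge H_a(z)\langle Pz,d_a\rangle+F(z).$$
The norm $\|x_t\|$ strictly decreases along this trajectory, so the disturbance is a function of the state. ∎

### A.3 Proof of Lemma 3

For the pairs $(q_a,K_a)$, use distinct hubs among $u_{2m+1}$ and $(u_j+u_{m+i})/\sqrt2$, $i,j\in[m]$. For the $k$th anchor use the hub $-u_k$, with $q=0$ and a single site of height $H$ at the hub. Inner products between distinct hubs are at most $\frac12$, and Lemma 2 gives (i).

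Let $s_a(r)=\max_{y\in K_a}\langle r,y\rangle$. The sites of hub $a$ are $z=\omega_a+r$ with $r\in E$ and $\|r\|\le r_0$. Their heights are
$$H_a(z)=\frac{H+\varepsilon-b(z)\sqrt{1+9\|r\|^2}}{1+s_a(r)} .$$
The numerator lies in $[H-\varepsilon,H]$ and $|s_a(r)|\le3r_0$, so $H_a(z)\in[H/2,2H]$.

For $P=I_U\oplus Q$ we have $\langle Pz,d_a\rangle=1+\langle r,Qq_a\rangle$. Lemma 2 gives
$$\Gamma(\xi^a,P)=\sup_{\|r\|\le r_0}\Big\{H_a(z)\big(\langle r,Qq_a\rangle-s_a(r)\big)-b(z)\Big(\sqrt{1+9\|r\|^2}-\sqrt{1+\|Qr\|^2}\Big)\Big\}.$$
Because $\|r\|\le\|Qr\|\le3\|r\|$, the subtracted term lies in $[0,8\varepsilon\|r\|^2]$. Moreover, $\langle r,Qq_a\rangle-s_a(r)\le D\|r\|$. When $D>0$, equality holds if $r$ points from the projection of $Qq_a$ on $K_a$ towards $Qq_a$. Using $r=0$ when $D=0$, we obtain
$$\max_{0\le t\le r_0}\big(\tfrac12HtD-8\varepsilon t^2\big)\le\Gamma(\xi^a,P)\le2Hr_0D .$$
Since $D\le6$, we may take $t=\varepsilon D/24$, which gives the lower bound $c\varepsilon D^2$. If $D\ge\frac1{20}$, taking $t=r_0$ gives $H\varepsilon/160-\varepsilon^3/2\ge6\cdot10^{-6}\varepsilon$. ∎

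### A.4 A Codebook of Bounded Spectral Norm

Put $m=\lfloor p/70\rfloor$ and $M=p-4m-1\ge64m$. Split $E=E_1\oplus E_2\oplus E_3$ with dimensions $m,m,M$. Let $e_1,\dots,e_m$ be the standard basis of $E_1$. For $s\subseteq[m]$, let $\mathbf 1_s\in E_2$ be its indicator vector, and write $\mathbf 1=\mathbf 1_{[m]}$. For $S\subseteq[m]^2$, put $S_j=\{i:(j,i)\in S\}$.

**Lemma 7.** *Let $p\ge C$, and let $S$ be a random subset of $[m]^2$ with any distribution. There are unit vectors $w_{j,s}\in E_3$, for $j\in[m]$ and $s\subseteq[m]$, such that:*

*(W1) $|\langle w_{j,s},w_{j,s'}\rangle|\le\frac14$ whenever $s\ne s'$;*

*(W2) $\big\|2^{1-m}\sum_{s\ni i}w_{j,s}\big\|\le m^{-1/2}$ for all $i,j$;*

*(W3) the matrix $W_S=[w_{1,S_1},\dots,w_{m,S_m}]$ satisfies $\mathbb P_S[\|W_S\|>6]\le e^{-M}$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm M^{-1/2}\}^M$. By Hoeffding's inequality, (W1) fails with probability at most $m4^me^{-M/32}\le m(4/e^2)^m$. Each average in (W2) has expected squared norm $2^{1-m}$, so (W2) fails with probability at most $m^32^{1-m}$.

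For fixed $S$ and unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P[\langle W_Sx,y\rangle>3]\le e^{-9M/2}$. The norm $\|W_S\|$ is at most twice the maximum of this form over $\frac14$-nets of the two spheres, which have sizes at most $9^m$ and $9^M$. Hence $\mathbb P[\|W_S\|>6]\le e^{-2M}$. By Fubini's theorem and Markov's inequality, (W3) fails with probability at most $e^{-M}$. For large $p$, the three failure probabilities sum to less than one. ∎

Given such vectors, define
$$v_{j,s}=\tfrac18\big(\tfrac1m\mathbf 1_s+w_{j,s}\big),\qquad q_{j,i}=e_j,\qquad K_{j,i}=2e_j+\operatorname{conv}\{v_{j,s}:\ s\ni i\}.\tag{7}$$
Let $J_S=\sum_jv_{j,S_j}e_j^\top$, $\ Q_S=2I+J_S+J_S^\top$ and $P_S=I_U\oplus Q_S$. Let $P^\star=I_U\oplus2I$. We use three facts.

**(F1)** *If $\|W_S\|\le6$, then $P_S\in\mathcal P$, and $Q_Se_j=2e_j+v_{j,S_j}\in K_{j,i}$ for $i\in S_j$.*

Indeed, the matrix with columns $\mathbf 1_{S_j}/m$ has Frobenius norm at most $1$, so $\|J_S\|\le\frac78$. Since $J_S$ maps $E_1$ into its orthogonal complement and vanishes on that complement, $\|J_S+J_S^\top\|=\|J_S\|$.

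**(F2)** *Let $\mu$ be a distribution on subsets of $[m]$ with $\mu(s^\circ)\ge\frac34$, and let $i\notin s^\circ$. Then $\operatorname{dist}(2e_j+\mathbb E_\mu v_{j,s},K_{j,i})\ge\frac7{128}$.*

Take inner products with $w_{j,s^\circ}$. By (W1), the point gives at least $\frac18(\frac34-\frac1{16})$, and every element of $K_{j,i}$ gives at most $\frac18\cdot\frac14$.

**(F3)** *$\operatorname{dist}(2e_j,K_{j,i})\le1/(4\sqrt m)$.*

Average $v_{j,s}$ over $s\ni i$ and use (W2).

### A.5 Proof of Theorem 4

*The instance.* We use $m^2$ labels $(j,i)\in[m]^2$, one further index $0$, and $2m+1$ anchors. Let
$$\pi=\min\{3/4,\ 10^{-7}m^2/n\}.$$
Give each label probability $\pi/m^2$, and spread the remaining mass uniformly over the other $2m+2$ indices. Let $S$ be the set of labels seen in $n$ draws. Choose the codebook of Lemma 7 for this distribution of $S$. Set $\Lambda=\mathbb E|S|+m/100$ and
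$$q_0=m^{-1/2}\sum_je_j,\qquad K_0=\big\{y\in E:\ \|y\|\le3,\ \ 8m^{3/2}\langle y,\mathbf 1\rangle\le\Lambda\big\}.$$
Apply Lemma 3 to $(q_0,K_0)$ and the pairs (7). This defines $f$, $\mathcal X$ and $\mathcal D$.

The matrix $P^\star$ has $\Gamma=0$ at the anchors and at index $0$. At the labels, (F3) gives $\Gamma\le H\varepsilon/(8\sqrt m)\le\varepsilon/\sqrt p$. This proves claim 1.

*The good event.* Consider the event on which:

- index $0$ and all anchors are sampled, and every $S_j$ is nonempty;
- $\big||S|-\mathbb E|S|\big|\le m/100$;
- $\|W_S\|\le6$.

The first condition fails with probability at most $(2m+2)e^{-n/(8m+8)}+me^{-n\pi/m}$. This is below $10^{-3}$ when $C$ is large. The indicators that individual labels are seen are pairwise negatively correlated, so $\operatorname{Var}|S|\le\mathbb E|S|\le10^{-7}m^2$. By Chebyshev's inequality, the second condition fails with probability at most $10^{-3}$. The third fails with probability at most $e^{-M}$. The event thus has probability at least $0.99$, and we assume it from now on.

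*Feasibility.* By (F1), $P_S$ satisfies the constraints at the anchors and the sampled labels. It also satisfies the constraint at index $0$, because $8m^{3/2}\langle Q_Sq_0,\mathbf 1\rangle=|S|\le\Lambda$.

*Reduction to block form.* Let $P\in\mathcal P$ satisfy $\Gamma\le\zeta:=c_0\varepsilon^2p^{-9}$ on the sample, where $c_0$ is a small universal constant. Let $\Pi$ be the orthogonal projection onto $U$. Lemma 3(i) and $(P-I)^2\preceq2(P-I)$ give
$$\|(P-I)\Pi\|_F^2\le2p\zeta/H .$$
The matrix $P'=I+(I-\Pi)(P-I)(I-\Pi)$ lies in $\mathcal P$ and has the form $I_U\oplus Q$. It satisfies $\|P-P'\|\le2\sqrt{2p\zeta/H}$. By (5),
$$|\Gamma(\cdot,P)-\Gamma(\cdot,P')|\le C\sqrt{c_0}\,\varepsilon p^{-4}.\tag{8}$$
For $c_0$ small enough, Lemma 3(ii) now yields
$$\operatorname{dist}(Qq_a,K_a)\le\kappa:=10^{-4}m^{-2}\qquad\text{for all }a\in S\cup\{0\}.\tag{9}$$

*Most columns encode the sample.* Since $S_j\ne\emptyset$, (9) provides a distribution $\mu_j$ on subsets of $[m]$ with
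$$\|Qe_j-2e_j-\mathbb E_{\mu_j}v_{j,s}\|\le\kappa .$$
Let $y_j$ be $8m$ times the $E_2$ component of $Qe_j$. Then $|y_j(i)-\mu_j[i\in s]|\le8m\kappa$ for every $i$.

All elements of $K_{j,i}$ have $i$th $E_2$ coordinate equal to $1/(8m)$. For $i\in S_j$, (9) therefore gives $y_j(i)\ge1-8m\kappa$, and so $\mu_j[i\notin s]\le16m\kappa$. It follows that
$$\mu_j[s\ne S_j]\le\mathbb E_{\mu_j}|s\,\triangle\,S_j|=\mathbb E_{\mu_j}|s|-|S_j|+2\,\mathbb E_{\mu_j}|S_j\setminus s|\le\langle y_j,\mathbf 1\rangle-|S_j|+40m^2\kappa .$$
At index $0$, (9) gives
$$\sum_j\langle y_j,\mathbf 1\rangle=8m^{3/2}\langle Qq_0,\mathbf 1\rangle\le\Lambda+8m^2\kappa .$$
Summing over $j$, and using $\Lambda-|S|\le m/50$,
$$\sum_j\mu_j[s\ne S_j]\le\frac m{50}+48m^3\kappa\le\frac m{40}.$$
Hence at least $0.9m$ columns have $\mu_j(S_j)\ge\frac34$.

*These columns fail off the sample.* For such a column $j$ and any $i\notin S_j$, (F2) gives $\operatorname{dist}(Qe_j,K_{j,i})\ge\frac7{128}-\kappa\ge\frac1{20}$. By Lemma 3(ii) and (8),
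$$\Gamma(\xi^{j,i},P)\ge5\cdot10^{-6}\varepsilon>\tau,$$
so $\tilde h_\nu(\xi^{j,i},P)>0$. There are at least $0.9m^2-|S|\ge0.8m^2$ such labels. Therefore
$$\operatorname{err}_{\rm rob}(P)\ge0.8\pi\ge\min\{1/2,\ cp^2/n\}.\qquad∎$$

### A.6 Proof of Theorem 5

*Part (a).* Take the codebook of Lemma 7 for a uniformly random $S\subseteq[m]^2$, and apply Lemma 3 to (7). Dropping the absolute value can only lower $\mathcal R_n$, and the resulting quantity is unchanged when a constant is added to the class. We may therefore work with $\Gamma$, whatever the value of $\nu$.

Let $\ell=\min\{n,m^2\}$. Choose a list of $n$ initial conditions that uses $\ell$ labels, each at least $n/(2\ell)$ times. Let $T_a$ be the sum of the signs attached to label $a$, with $T_a=0$ for unused labels. Put $a$ in $S$ if $T_a<0$, leave it out if $T_a>0$, and toss an independent fair coin if $T_a=0$. Then $S$ is uniform. Choose $P=P_S$ if $\|W_S\|\le6$, and $P=P^\star$ otherwise.

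Write $\gamma=6\cdot10^{-6}\varepsilon$. In the first case, (F1), (F2) and Lemma 3 give $\Gamma(\xi^a,P)=0$ for $a\in S$ and $\Gamma(\xi^a,P)\ge\gamma$ for $a\notin S$. In the second case, $0\le\Gamma\le\varepsilon$. Thus
$$\sum_aT_a\Gamma(\xi^a,P)\ge\gamma\sum_a(T_a)_+-2\varepsilon\,\mathbb I\{\|W_S\|>6\}\sum_a|T_a| .$$
Khintchine's inequality gives $\mathbb E\sum_a(T_a)_+\ge\frac14\sqrt{\ell n}$. Also $\mathbb E(\sum_a|T_a|)^2\le\ell n$. By the Cauchy–Schwarz inequality and (W3),
$$n\,\mathcal R_n(\tilde{\mathcal H})\ge\big(\gamma/4-2\varepsilon e^{-M/2}\big)\sqrt{\ell n}\ge c\,\varepsilon\sqrt{\ell n}.$$

*Part (b).* Let $\mathcal G$ be the class of differences $\tilde h_\nu-h_\nu$ at a common parameter. Then $\mathcal R_n(\tilde{\mathcal H})\le\mathcal R_n(\mathcal H)+\mathcal R_n(\mathcal G)$. The class $\mathcal G$ is bounded by $\Delta_0$ and has uniform covering numbers at most $(1+4LB/s)^k$ at scale $s$. Dudley's integral over $s\in(0,\Delta_0]$ gives the claim. For $\mathcal P$, take $k\le p^2$, $B=1$, $L=3$ and $\Delta_0=36\varepsilon$, by (5). ∎

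## B Proof of Theorem 6

*The base system.* In this appendix $e_1,e_2,e_3$ are standard basis vectors of $\mathbb R^p$. Put $\theta=H+\varepsilon$ and $\lambda=20\tau$, so that $\nu=\theta+0.95\lambda$. Apply (4) with
$$\omega_1=e_1,\quad d_1=e_1+e_2,\qquad\omega_2=e_2,\quad d_2=e_2-e_1,$$
$$Z_a=B(\omega_a,r_0),\qquad H_a(z)=\frac{\theta-b(z)\|z\|}{\langle z,d_a\rangle}.$$
These heights lie in $[0.99H,1.01H]$ and are $\frac1{12}$-Lipschitz. For $P=I$, every site has value exactly $\theta$ in Lemma 2.

*The family.* Choose $a\in\{1,2\}$ uniformly. Independently, choose $r$ uniformly from the union of the two balls $B(\pm\frac{r_0}2e_3,\frac{r_0}8)$. Raise the height of the single site $z^\star=\omega_a+r$ by $\lambda$. The resulting systems form $\mathcal F'$.

Let $s=4\lambda\le r_0/8$. The ball $B(z^\star,s)$ lies in $Z_a$ and misses the plane spanned by $e_1,e_2$. We claim that the vector field is unchanged outside this ball. Given $x$ outside it, let $z'$ be the point of the segment $[z^\star,x]$ at distance $s$ from $z^\star$. Then
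$$H_a(z')-\tfrac13\|x-z'\|\ge H_a(z^\star)-\tfrac s{12}+\tfrac s3-\tfrac13\|x-z^\star\|=H_a(z^\star)+\lambda-\tfrac13\|x-z^\star\|,$$
so the raised site does not affect $\psi_a(x)$.

The base flow preserves the plane spanned by $e_1,e_2$. Hence $\mathcal X=\{\xi^1,\xi^2\}$ and its nominal trajectories are the same for all systems in the family. In particular $h_\nu(\cdot,I)\le\theta-\nu\le-\tau$ on $\mathcal X$, which proves claim 2.

*Each system is certifiable.* Take $v=e_1-2e_2$ if $a=1$, and $v=2e_1+e_2$ if $a=2$. Put $t=\lambda/(8H)$ and $P=I+tvv^\top\in\mathcal P$. At a site $z$ of hub $a'$, the product $\langle v,z\rangle\langle v,d_{a'}\rangle$ is at most $-0.99$ if $a'=a$, and at most $6.01$ otherwise. Also
$$b(z)\|Pz\|\le b(z)\|z\|+6\varepsilon t\le b(z)\|z\|+0.06Ht .$$
The site values at hub $a$ are therefore at most $\theta+1.01\lambda-0.92Ht$, and those at the other hub are at most $\theta+6.2Ht$. Both bounds are at most $\theta+0.9\lambda=\nu-\tau$. Lemma 2 gives claim 1.

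*A fixed certificate fails with probability at least $\frac14$.* For any $P\in\mathcal P$,
$$\langle(P-I)\omega_1,d_1\rangle+\langle(P-I)\omega_2,d_2\rangle=P_{11}+P_{22}-2\ge0 .$$
So $\langle(P-I)\omega_a,d_a\rangle\ge0$ with probability at least $\frac12$. Given $a$, the symmetry of $r$ shows that $\langle r,(P-I)d_a\rangle\ge0$ with probability at least $\frac12$. When both hold, $\langle Pz^\star,d_a\rangle\ge\langle z^\star,d_a\rangle$. Since also $\|Pz^\star\|\ge\|z^\star\|$, the value at $z^\star$ is at least $\theta+0.99\lambda>\nu$. Then $\operatorname{err}_{\rm rob}(P)\ge\frac12$.

*Rollouts rarely find the modified ball.* In the shell $|\|x\|-1|\le r_0$, any admissible trajectory of the base system has speed at most $1.01$, and its norm decreases at rate at least $0.99$. It therefore meets the shell in at most one arc, of length at most $3r_0$. This arc is covered by at most $4r_0/s$ balls of radius $s$.

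The point $z^\star$ falls in a given ball of radius $2s$ with probability at most $(16s/r_0)^p$. A fixed trajectory thus meets $B(z^\star,s)$ with probability at most
$$\frac{4r_0}s\Big(\frac{16s}{r_0}\Big)^p=64\Big(\frac{5120\,\tau}\varepsilon\Big)^{p-1}.$$

Run the learner on the base system. Its rollouts and its output $P_0$ are independent of $(a,r)$. By the bound on $N$, some rollout meets $B(z^\star,s)$ with probability at most $64(0.0205)^{p-1}\le\frac1{20}$. If none does, the learner with the same random choices makes the same observations on the modified system, and again returns $P_0$.

The learner therefore has robust error at least $\frac12$ with probability at least $\frac14-\frac1{20}=\frac15$, on average over $(a,r)$. Some member of $\mathcal F'$ attains at least this average, which proves claim 3. ∎
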